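# Rectangular Robust Markov Decision Processes without Convexity: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Markov decision processes (MDPs) are regarded as tractable when the uncertainty is $s$-rectangular, that is, independent across states. The supporting results assume that the uncertainty set is also convex. We show that without convexity, $s$-rectangularity imposes no restriction at all: every robust MDP is equivalent to one with a single uncertain state. We then consider MDPs with two actions in which each uncertain state has its own success probability, known to equal $\delta$ or $1-\delta$. For every rational $\delta\in(0,1/2)$ and every rational discount factor, it is undecidable whether the optimal worst-case reward exceeds, or reaches, a given threshold. Moreover, one such MDP has an optimal policy but no computable one. If the two values are replaced with the interval between them, value iteration solves the same MDPs in polynomial time. Along the way, we prove undecidability for robust MDPs with four transition kernels.

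**Notation** The symbol $\bot$ denotes an absorbing state with zero reward. Probability mass that we do not assign goes to $\bot$, and rewards that we do not specify are zero. If we describe only one action for a state, then all actions have that effect. We abbreviate 'recursively enumerable' as r.e., and completeness refers to many-one reductions.

## 1 Introduction

A robust MDP describes a controlled system whose transition probabilities are only known to belong to an uncertainty set, and it asks for the policy with the best guarantee over that set. The basic question of the subject is which uncertainty sets allow this policy to be computed.

We consider $S$ states, $A$ actions, a known initial state, known rewards $r(s,a,s')$ and a discount factor $\lambda\in(0,1)$. Rewards may have either sign, since adding a constant to all of them merely shifts the objective. A policy $\pi$ maps each state-action history to a distribution over the actions. Under a transition kernel $P$, its expected total reward is

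$$J(\pi,P):=\mathbb E^{P,\pi}\left[\sum_{t=0}^\infty\lambda^t r(s_t,a_t,s_{t+1})\right].\tag{1}$$

The kernel is an unknown element of a set $\mathcal P$, and it does not change over time. The *robust policy improvement problem* is

$$z^*:=\sup_\pi\ \inf_{P\in\mathcal P}J(\pi,P).\tag{2}$$

The set $\mathcal P$ is *$(s,a)$-rectangular* if it is a product of marginal sets, one for each state-action pair. It is *$s$-rectangular* if it is a product of marginal sets, one for each state.

Iyengar [6] and Nilim and El Ghaoui [9] solve the $(s,a)$-rectangular case by dynamic programming. There, replacing $\mathcal P$ with its convex hull does not affect $z^*$. Wiesemann, Kuhn and Rustem [17] show that convex $s$-rectangular sets admit stationary optimal policies. For marginals given by convex quadratic constraints and fixed $\lambda$, they solve (2) to accuracy $\epsilon$ in time polynomial in the input and $\log\epsilon^{-1}$. Their Table 1 also records that nonconvex $s$-rectangular sets can require history dependent policies. The hardness listed in that table concerns stationary policies, however, and the complexity of (2) for these sets is left undetermined.

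Nonconvex marginals arise as soon as the decision maker has two competing models of a state. One might expect (2) to remain manageable in this case, since the states are independent and each marginal can be searched by inspection. Our results show otherwise.

1. Every robust MDP, whatever its uncertainty set, is equivalent to an $s$-rectangular one. The only uncertain marginal is a union of two affine images of the original set. Consequently, approximating (2) over $s$-rectangular sets is PSPACE-hard, even for polynomially bounded $\epsilon^{-1}$ and $(1-\lambda)^{-1}$.

2. Problem (2) is undecidable for uncertainty sets that consist of four kernels.

3. Problem (2) is undecidable for $s$-rectangular sets with two actions and at most two elements per marginal. These two elements may be arbitrarily close to each other. It can also happen that no optimal policy is computable.

The closest earlier result is due to Suilen and Pérez [15]. They prove that deciding whether $z^*$ reaches a threshold is co-r.e.-complete for *non-rectangular polytopes*, where optimal policies may need infinite memory. They also show that the problem is PosSLP-complete for $s$-rectangular polytopes. Grand-Clément, Si and Wang [4] show that rectangular sets are the only ones for which stationary policies can be evaluated by dynamic programming in full generality. Wang *et al.* [16] show that the dynamic programming principle for history dependent policies can fail over nonconvex $s$-rectangular sets.

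MDPs with finitely many kernels are studied as multiple-environment or multi-model MDPs [1, 2, 12, 14]. Hardness results and approximation algorithms are known, but to our knowledge the decidability of the exact threshold problem has remained open. The undecidability of partially observable MDPs [7] does not settle it, because that result uses a hidden state that changes over time.

Our proofs borrow several standard devices. These are Minsky's encoding of registers by prime powers [8], the storage of counters in exponents (see e.g. [5]), the use of a clause as a hidden parameter [10], Doob's change of measure, and fair side bets that turn an average into a worst case.

Section 2 states the main theorem, and Section 3 presents the reduction to a single uncertain state. Section 4 simulates register machines with four shared parameters. Section 5 makes these parameters local to individual states, which proves the main theorem. Section 6 concludes.

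**Remark 1.1 (Reachability Objectives)** *Scale the rewards to $[0,1]$. After each transition, stop with probability $1-\lambda$, and upon stopping enter a target state with probability equal to the last reward. The target is then reached with probability $(1-\lambda)J(\pi,P)$. Our undecidability results therefore also hold for quantitative reachability, the setting of [12].*

## 2 Robust MDPs with Two-Point Marginals

We first define the MDPs that appear in our main theorem and show by example how memory helps in them. We then state the theorem and collect some facts about priors that the proofs require.

### 2.1 Coin MDPs

Fix a rational number $\delta\in(0,1/2)$ and set

$$\kappa:=\delta(1-\delta)<\tfrac14,\qquad \rho:=\frac{\delta}{1-\delta}<1 .$$

**Definition 2.1** *A* coin MDP *has two actions, $+$ and $-$. Each state either has known rational transition probabilities or is a* coin*. A coin $s$ has its own parameter $\xi_s\in\{\delta,1-\delta\}$. Action $+$ succeeds with probability $\xi_s$, and action $-$ succeeds with probability $1-\xi_s$. Success leads to a state determined by $s$ and the action, while failure leads to $\bot$. The uncertainty set contains all combinations of the parameters.*

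This uncertainty set is $s$-rectangular. A coin is essentially the state that [17, Figure 3] uses to demonstrate the need for randomisation, with the parameter restricted to two values. If we allow $\xi_s\in[\delta,1-\delta]$, then [17, Proposition 2.3, Theorem 4.1 and Corollary 4.2] solve (2) by robust value iteration.

**Example 2.2** *Consider a single coin at which success earns $-1$ and leads back to the coin. Every stationary policy succeeds with probability at least $1/2$ for one of the two parameter values. The best stationary guarantee is therefore $-1/(2-\lambda)$.*

*Now choose the first action uniformly at random and alternate afterwards. For both parameter values, the first $2k$ actions succeed with probability $\kappa^k$, and the first $2k+1$ with probability $\kappa^k/2$. The resulting guarantee is $-(1/2+\lambda\kappa)/(1-\lambda^2\kappa)$, which is strictly better because $\kappa<1/4$.*

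The example shows that a cost on success gives the decision maker a reason to alternate. Section 5 uses this effect to turn coins into memory cells.

### 2.2 Complexity of the Robust Policy Improvement Problem

A policy is *computable* if some algorithm returns its action probabilities at any given history to any given precision.

**Theorem 2.3** *Fix any rational $\lambda\in(0,1)$ and $\delta\in(0,1/2)$.*

*(a) There is a coin MDP with fixed states and transitions for which, given rational rewards, deciding $z^*>0$ is r.e.-complete and deciding $z^*\ge0$ is co-r.e.-complete.*

*(b) There is a coin MDP with rational rewards that has an optimal policy but no computable optimal policy.*

We prove the theorem in Section 5.2. Table 1 compares it with the known results.

| uncertainty set | optimal policy | deciding $z^*\ge0$ | source |
|---|---|---|---|
| $(s,a)$-rectangular polytope | deterministic, stationary | P-complete | [6, 9, 15] |
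| $s$-rectangular polytope | randomised, stationary | PosSLP-complete | [15, 17] |
| non-rectangular polytope | may need infinite memory | undecidable | [15] |
| four kernels | may be uncomputable | undecidable | Theorem 4.4 |
| $s$-rectangular, two-point marginals | may be uncomputable | undecidable | Theorem 2.3 |

Table 1: *Problem (2) over history dependent policies.*

The upper bounds in part (a) hold for every finite $\mathcal P$. Truncating the horizon yields a finite matrix game between deterministic policies and kernels, whose value approximates $z^*$ with a known error. Hence both $z^*>0$ and $z^*<0$ are r.e. conditions.

For a prior $\nu$ with full support on a finite set $\mathcal P$, we define

$$z^\nu:=\sup_\pi\sum_{P\in\mathcal P}\nu(P)\,J(\pi,P)\ \ge\ z^*.\tag{3}$$

We call the maximisers in (3) *$\nu$-optimal*. Problem (3) is an ordinary discounted MDP whose states are the histories and whose transition probabilities are posterior means. It therefore has an optimal policy, and an optimal policy never uses a strictly inferior action at a history that it reaches with positive probability [11, Chapter 6]. If $z^*=z^\nu$, then every optimal policy for (2) is $\nu$-optimal.

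## 3 Reduction to a Single Uncertain State

An uncertainty set that affects only one state is trivially $s$-rectangular. To move all uncertainty into one state, we ask the decision maker to announce her current state together with her action. The difficulty is that she may lie. We show that one additional uncertain bit makes lying unprofitable.

**Theorem 3.1** *Consider a robust MDP with states $0,\dots,S-1$, initial state $0$, rewards in $[0,1]$ and an arbitrary uncertainty set $\mathcal P$. There are a number $M=\mathcal O(S^2/(1-\lambda)^3)$ and a robust MDP with $S+3$ states, $SA$ actions and discount factor $(3+\lambda)/4$ that have the following properties.*

*(a) Only one state is uncertain, and its marginal is the union of two affine images of $\mathcal P$.*

*(b) After adding $M/(1-\lambda)$ to the values of the new MDP, every policy for either MDP can be translated into a policy for the other whose worst-case value is at least as large. In particular, the new optimal value is $z^*-M/(1-\lambda)$.*

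**Proof** Set

$$g:=1-\lambda,\qquad \lambda':=1-\frac g4,\qquad b:=1+\frac g{4S},\qquad M:=1+\frac{2b}{g(b-1)^2},$$

and write $\bar r_P(s,a):=\sum_{s'}P(s'|s,a)\,r(s,a,s')$.

The new MDP has discount factor $\lambda'$ and starts in a state that we call the hub. Its other states are the display states $0,\dots,S-1$, which return to the hub in one step, and two absorbing states $\bot$ and $\bot'$. Its kernels are indexed by $(P,\sigma)\in\mathcal P\times\{-1,1\}$. At the hub, action $(s,a)$ leads

- to the display state $y$ with probability $(\lambda/\lambda'^2)\,P(y|s,a)\,b^{\sigma(y-s)}$;
- to $\bot'$ with probability $(g/4)\,b^{-\sigma s}\,(1-\bar r_P(s,a)/M)$, in which case the reward is $-4M/g$.

We have $\lambda/\lambda'^2\le1-g/2$ and $b^S\le e^{g/4}\le(1-g/4)^{-1}$, so these probabilities sum to at most one. They are affine in $P$, which proves (a).

Fix a policy $\pi'$ for the new MDP. Consider the auxiliary process that is never absorbed, in which $\pi'$ chooses the hub actions $(s_t,a_t)$ and the display states are drawn as $y_{t+1}\sim P(\cdot|s_t,a_t)$. Put $y_0:=0$ and $w_t:=\sum_{k=0}^t(y_k-s_k)$. Multiplying the transition probabilities along a history shows that the value of $\pi'$ under $(P,\sigma)$ is

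$$J'(\pi',P,\sigma)=\mathbb E\sum_{t\ge0}\lambda^t\,b^{\sigma w_t}\,(\bar r_t-M),\qquad \bar r_t:=\bar r_P(s_t,a_t),\tag{4}$$

where the expectation refers to the auxiliary process.

A policy $\pi$ for the original MDP can be played truthfully, that is, with $s_t=y_t$. Then $w_t=0$ for all $t$, and (4) equals $J(\pi,P)-M/g$ for both values of $\sigma$.

Conversely, let $\pi'$ be arbitrary, and let $\tau\le\infty$ be the first time at which $s_\tau\ne y_\tau$. The numbers $Y_t:=(b^{w_t}+b^{-w_t})/2$ are at least one. If $\tau<\infty$, then $|w_\tau|\ge1$, and hence

$$(Y_\tau-1)(M-\bar r_\tau)\ \ge\ \frac{(b-1)^2}{2b}\,(M-1)=\frac1g .$$

Since $\sum_{t\ge\tau}\lambda^t\bar r_t\le\lambda^\tau/g$, averaging (4) over $\sigma$ yields

$$\min_\sigma J'(\pi',P,\sigma)+\frac Mg\ \le\ \mathbb E\sum_{t\ge0}\lambda^t\big[\bar r_t-(Y_t-1)(M-\bar r_t)\big]\ \le\ \mathbb E\sum_{t<\tau}\lambda^t\bar r_t .\tag{5}$$

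Define a policy $\pi$ for the original MDP as follows. At any history, draw $(s,a)$ from $\pi'$ at the corresponding truthful history, and play $a$. Every finite state-action sequence is at least as likely under $\pi$ as its truthful counterpart is in the auxiliary process. As the rewards are non-negative, the right-hand side of (5) is at most $J(\pi,P)$. The policy $\pi$ does not depend on $P$, so (b) follows. ∎

Theorem 3.1 increases the rewards and the effective horizon only polynomially. It therefore transfers hardness of approximation.

**Corollary 3.2** *Computing $z^*$ to accuracy $\epsilon$ is PSPACE-hard for $s$-rectangular sets with one uncertain state whose marginal is an explicit finite list. This holds even if the rewards lie in $[0,1]$ and both $\epsilon^{-1}$ and $(1-\lambda)^{-1}$ are polynomially bounded.*

**Proof** Consider a formula with $m$ nonempty clauses whose $k$ variables are set in order, each either by a player or by a fair coin toss. Let $f\ge1/2$ be the largest expected fraction of clauses that the player can satisfy. Approximating $f$ within a certain constant ratio is PSPACE-hard [3]. Hence the same is true for a certain constant additive error.

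We use one kernel per clause and set $\lambda:=k/(k+1)$. At time $0$, the decision maker names a clause. With probability $1/2$ the process ends, and she receives $m$ if she named the clause of the true kernel. Otherwise, the variables are set and observed at times $t=1,\dots,k$. As soon as the clause of the true kernel is satisfied, the process ends with the reward $\lambda^{-t}<3$.

Suppose that she names clause $i$ with probability $q_i$ and that her strategy satisfies it with probability $y_i$. Under kernel $i$ she earns $(mq_i+y_i)/2$. The average of these values is at most $(1+f)/2$. An optimal strategy together with $q_i:=(1+f-y_i)/m$ earns this amount under every kernel. Thus $z^*=(1+f)/2$. We now scale the rewards to $[0,1]$, apply Theorem 3.1 and rescale once more. All scaling factors are polynomially bounded. ∎

## 4 Robust Policy Improvement over Four Kernels

This section encodes a computation in the probabilities with which the process survives under four kernels. Section 4.1 brings register machines into a convenient form. Section 4.2 constructs a deterministic control problem in which correct execution is optimal. Section 4.3 converts this problem into a robust MDP.

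### 4.1 Sweep Machines

A *register machine* has finitely many registers that hold non-negative integers. Its instructions increment a register, test a register for zero and decrement it otherwise, jump to one of two freely chosen instructions, accept, or reject. The input $m$ is placed in the first register, and the other registers start at zero. Machines without free jumps compute all partial recursive functions [8].

A *sweep machine* has two counters $n_1,n_2$ and finitely many nodes of three kinds.

- A *sweep node* has an active counter $i\in\{1,2\}$ and two positive integers $u,v$. If $n_i>0$, the machine *steps*: it subtracts $u$ from $n_i$, adds $v$ to $n_{3-i}$, and moves to a prescribed sweep node with the same active counter. If $n_i=0$, the machine *stops*: it moves to a prescribed link node or halting node.
- A *link node* has one or two sweep nodes as successors, among which the machine chooses freely.
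- A *halting node* accepts or rejects.

A *sweep* is the part of a run from a link node to the next stop.

**Lemma 4.1** *Fix a register machine $R$. For every integer $L\ge2$ there is a sweep machine with $\mathcal O(L)$ nodes whose sweep nodes satisfy $L\le u,v\le\mathcal O(L)$ and $|u-v|\le1$, and which has the following property. When it starts at a fixed link node with $(n_1,n_2)=(2^mL,0)$, its runs correspond one-to-one to the runs of $R$ on input $m$, with the same free choices and outcomes. The counters stay non-negative, and each sweep begins with the inactive counter at zero.*

**Proof** Represent the register contents $r_1,r_2,\dots$ by $N=2^{r_1}3^{r_2}\cdots$. Between instructions, one counter holds $LN$ and the other is zero. We keep two copies of each node to record which counter is occupied.

A sweep node that steps to itself turns a counter value $uN'$ into $vN'$. To multiply $N$ by a prime $p$, we use successive sweeps with $(u,v)=(k,k+1)$ for $k=L,\dots,pL-1$. To divide a multiple of $p$ by $p$, we use $(u,v)=(k+1,k)$ for $k=pL-1,\dots,L$. To test divisibility, we use a cycle of $p$ nodes with $u=v=L$. This sweep takes $N$ steps, so the node at which it stops reveals $N\bmod p$. Free jumps are link nodes with two successors. Sweeps with $u=v=L$ leave $N$ unchanged and serve as padding. ∎

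The condition $|u-v|\le1$ will keep the four survival probabilities close to each other in every step. This is what allows $\delta$ to be near $1/2$.

### 4.2 A Deterministic Control Problem

Take the sweep machine from Lemma 4.1, assume that $\rho^{L-1}\le(1-\rho)/20$, and set $\theta:=\rho^L$. A controller moves through the nodes of the machine. At a sweep node she may step or stop as she pleases, regardless of the counters. She carries a positive vector $x=(x_0,x_1,x_2,x_3)$ with the initial value

$$x^{\mathrm{in}}:=(1,\ \rho^{n},\ 1,\ \theta^{n}),\qquad n:=2^mL .$$

Each action earns a reward that is linear in $x$ and then multiplies the components of $x$ by the factors in Table 2. A *path* is an action sequence that is infinite or ends by accepting or rejecting. Its *payoff* is the sum of its rewards. Every run of the machine is a path.

| action | reward | $x_0$ | $x_i$ | $x_{3-i}$ | $x_3$ |
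|---|---|---|---|---|---|
| step | $0$ | $\theta^u$ | $\theta^u\rho^{-u}$ | $\theta^u\rho^{v}$ | $\theta^v$ |
| stop | $\big(2x_i-(1+\rho)x_0\big)/(1-\rho)$ | $\theta$ | $\theta$ | $\theta$ | $\theta$ |
| link | $-\theta x_3$ | $\theta$ | $\theta$ | $\theta$ | $\theta$ |
| accept | $x_0$ | | | | |
| reject | $-x_0$ | | | | |

Table 2: *Rewards and multipliers of the control problem. The index $i$ denotes the active counter.*

The stop reward enforces the zero test. The link reward charges for it in advance, so that a correctly executed sweep earns exactly zero.

**Lemma 4.2** *The control problem has the following properties.*

*(a) The payoff of a run is positive if it accepts, negative if it rejects, and zero if it is infinite.*

*(b) Every path that is not a run has a strictly smaller payoff than some run.*

**Proof** All multipliers are at most $\rho^{L-1}$, and every reward is at most $4\|x\|_\infty/(1-\rho)$ in absolute value. Hence all payoffs converge absolutely. Moreover, the rewards that follow any action taken at $x$ have total absolute value at most

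$$\frac{4}{1-\rho}\cdot\frac{\rho^{L-1}}{1-\rho^{L-1}}\,\|x\|_\infty\le\frac14\|x\|_\infty .\tag{6}$$

By induction, every run satisfies

$$x_1=\rho^{n_1}x_0,\qquad x_2=\rho^{n_2}x_0,\qquad x_3=\theta^{n_1+n_2}x_0 .\tag{7}$$

In particular, $\|x\|_\infty=x_0$. The stop reward equals $x_0$ if $n_i=0$, and it is at most $-x_0$ if $n_i\ge1$.

For (a), consider a link action taken at $x$ with $n_1+n_2=k$. It earns $-\theta^{k+1}x_0$. The following sweep removes exactly $k$ units from its active counter. At its stop, the component $x_0$ has therefore been multiplied by $\theta^{k+1}$, and the stop reward cancels the link reward. Only the reward of a halting node remains.

For (b), consider the first action at which the path violates the rules of the machine. Equation (7) holds at that point. By (6), every continuation that steps earns between $-x_0/4$ and $x_0/4$ from then on. Every continuation that stops earns at least $3x_0/4$ if $n_i=0$, and at most $-3x_0/4$ otherwise. Thus any run with the same prefix has a strictly larger payoff. ∎

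### 4.3 MDPs with Shared Parameters

A *gate MDP* has two actions and four parameters $\xi=(\xi_0,\dots,\xi_3)$, which range over a set $\Xi\subseteq\{\delta,1-\delta\}^4$. Each state is either known or a *gate*. A known state has known rational transition probabilities and rewards $r(s,a)$. A gate of type $j$ offers no choice and no reward, and it leads to a prescribed successor with probability $\xi_j$. Many gates share a parameter, so the uncertainty set is in general not rectangular.

We denote by $\xi^j$ the parameter vector whose component $j$ equals $\delta$ and whose other components equal $1-\delta$.

**Proposition 4.3** *For every register machine $R$ there is a constant $C$ with the following property. Let the rational number $\mu\in(0,1)$ and the integer $L\ge2$ satisfy*

$$\rho^{L-1}\le\min\big\{(1-\rho)/20,\ (\mu/2)^6\big\}.\tag{8}$$

*Let $\Xi$ contain $\xi^0,\dots,\xi^3$, and let $\nu$ be a rational prior with full support on $\Xi$. Then there is a gate MDP with discount factor $\mu$ and at most $CL^2$ gates in which only the rewards depend on the input $m$. These rewards are rational, lie in $[-1,1]$ and are computable from $m$. For some $\gamma>0$, the following statements hold.*

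*(a) Every policy $\pi$ induces a distribution over paths, and $\sum_\xi\nu(\xi)J(\pi,\xi)$ is $\gamma$ times the expected payoff.*

*(b) For every path there is a policy whose value under each $\xi\in\Xi$ is $\gamma$ times the payoff of that path.*

*In particular, $z^*=z^\nu$, and both equal $\gamma$ times the supremum of the payoffs.*

**Proof** The nodes of the sweep machine become known states. We implement the rewards, the multipliers and a set of side bets in turn.

*Rewards.* For each $I\subseteq\{0,\dots,3\}$, let an action lead with probability $1/32$ to a payout chain. This chain consists of one gate of each type in $I$, followed by a known state that pays $c_I$ and moves to $\bot$. Together, the chains contribute

$$\frac1{32}\sum_I\mu^{|I|+1}c_I\prod_{j\in I}\xi_j .$$

The sixteen monomials form a basis of the functions on $\{\delta,1-\delta\}^4$. By choosing the $c_I$, we can therefore give the action any rational, $\xi$-dependent expected reward. If Table 2 prescribes the reward $\sum_ja_jx_j$, we implement $a_jx_j^{\mathrm{in}}/\nu(\xi^j)$ under $\xi^j$, and zero under all other parameter vectors.

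*Multipliers.* The multipliers of an action can be written as $w\rho^{k_0},\dots,w\rho^{k_3}$ with integers $k_j\ge0$. For a stop or a link, take $w=\theta$ and $k=0$. For a step, take

$$w=\rho^{(L-1)u},\qquad k_0=u,\qquad k_i=0,\qquad k_{3-i}=u+v,\qquad k_3=u+L(v-u).$$

Let $K:=\sum_jk_j$. For a step, Lemma 4.1 gives $0\le k_3\le2u$ and $K+1\le6u$. In all cases, (8) thus implies $w\le(\mu/2)^{K+1}$.

With probability

$$\frac{w}{\mu^{K+1}(1-\delta)^K}\le\frac12,$$

the action enters a chain that contains $k_j$ gates of each type $j$ and ends at the next node. Under $\xi^j$, the discounted probability of reaching that node is $w\rho^{k_j}$, as required.

Conditional on the process reaching a node, the history is determined by the actions taken. A policy therefore amounts to a distribution over paths that does not depend on $\xi$. Let $y(\xi)$ be the expected total reward of following a given path under $\xi$. Under $\xi^j$, each node of the path is reached with the discounted probability $x_j/x_j^{\mathrm{in}}$. Hence $\sum_\xi\nu(\xi)y(\xi)$ is the payoff of the path. The estimates in the proof of Lemma 4.2 also give

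$$|y(\xi)|\le B:=\frac{5}{(1-\rho)\min_{\xi'}\nu(\xi')}.$$

*Side bets.* Let $N:=|\Xi|$. Before the first node we insert $N$ known states, one for each $\xi'\in\Xi$. The state for $\xi'$, in position $l\in\{0,\dots,N-1\}$, has two actions. Both have the multiplier $\theta$, and their rewards are

$$\pm B\theta^{N-l}\big(\mathbf 1[\xi=\xi']-\nu(\xi')\big).$$

We implement them as above. If $t(\xi')\in[-1,1]$ denotes the expected sign chosen at that state, then

$$J(\pi,\xi)=\theta^N\Big(Bt(\xi)-B\sum_{\xi'}\nu(\xi')t(\xi')+\mathbb E\,y(\xi)\Big).$$

Averaging over $\nu$ proves (a). Following a fixed path and choosing $t=-y/B$ proves (b).

There are $\mathcal O(L)$ actions with $\mathcal O(L)$ gates each. Finally, we divide all rewards by a positive number to bring them into $[-1,1]$. ∎

**Theorem 4.4** *For every rational $\lambda\in(0,1)$, statements (a) and (b) of Theorem 2.3 hold with 'coin MDP' replaced by 'robust MDP with two actions and four kernels'.*

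**Proof** For $i\in\{0,1\}$, let $H_i$ be the set of all $m$ such that the $m$th program, applied to $m$, halts with output $i$. Both sets are r.e.-complete, and no decidable set contains $H_1$ and is disjoint from $H_0$ [13]. We apply Proposition 4.3 with $\mu=\lambda$, $\Xi=\{\xi^0,\dots,\xi^3\}$, the uniform prior and a sufficiently large $L$.

For (a), take a machine without free jumps that accepts $m\in H_1$, rejects $m\in H_0$ and otherwise runs forever. By Lemma 4.2 and Proposition 4.3, we have $z^*>0$ if and only if $m\in H_1$, and $z^*\ge0$ if and only if $m\notin H_0$. The matching upper bounds were shown in Section 2.2.

For (b), take a machine that ignores its input and works in rounds $k=0,1,\dots$. In round $k$, it freely chooses a bit $b_k$ and simulates the programs $0,\dots,k$ on their own indices for $k$ steps each. It rejects if this reveals some $m\le k$ with $m\in H_{1-b_m}$, and it never accepts. Its infinite runs are exactly those with $b_m=1$ on $H_1$ and $b_m=0$ on $H_0$. Such runs exist. By Lemma 4.2, they have payoff zero and all other paths have negative payoffs. Proposition 4.3 shows that $z^*=z^\nu=0$ and that $z^*$ is attained.

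Every $\nu$-optimal policy induces an infinite run with probability one. The probability that it chooses $b_m=1$ is thus one for $m\in H_1$ and zero for $m\in H_0$. Since each round is finite, this probability is a finite sum of products of action probabilities, and its terms can be listed effectively. If the policy were computable, we could approximate the sum to within $1/3$ and compare the result with $1/2$. This would separate $H_1$ from $H_0$ by a decidable set. Hence no $\nu$-optimal policy is computable, and neither is any optimal policy for (2). ∎

Theorems 3.1 and 4.4 already show that the threshold problem is undecidable for $s$-rectangular sets with one uncertain state and eight kernels. That state has many actions, however, and its marginal encodes the entire machine. The next section uses only coins.

## 5 Robust Policy Improvement over Independent Coins

In a coin MDP, each parameter belongs to a single state. All gates of one type must therefore be routed through the same state, which cannot remember where the process came from. Section 5.1 uses additional coins to make the decision maker return to the correct place. Section 5.2 completes the proof of Theorem 2.3, and Section 5.3 extends it to connected marginals.

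### 5.1 Decoupling the Parameters

For a rational $\lambda\in(0,1)$ and an integer $h\ge1$, set

$$\eta:=\frac{1-4\kappa}8,\qquad c:=2\kappa+2\eta=\frac12-2\eta,\qquad \mu:=\lambda^{h+6}(1-\lambda)\kappa^2\eta^2 .\tag{9}$$

Consider a gate MDP with discount factor $\mu$, rewards in $[-1,1]$, at most $2^h$ gates and $\Xi=\{\delta,1-\delta\}^4$. We construct a coin MDP with discount factor $\lambda$.

The known states keep their actions and rewards, and their transition probabilities are multiplied by $\mu/\lambda$. For each type $j$, we introduce one coin $X_j$ with parameter $\xi_j$. For each gate $g$ and each sign $\sigma\in\{+,-\}$, we introduce a coin $F_{g\sigma}$ with a new parameter $\zeta_{g\sigma}$. For a gate $g$ of type $j$, the transitions are as follows.

1. The state $g$ becomes known and pays $\lambda c+\lambda^{h+4}\eta\kappa^2$. It leads to $F_{g+}$ with probability $1-\delta$ and to $F_{g-}$ with probability $\delta$.

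2. At $F_{g\sigma}$, action $+$ is a *call*. It earns $-c$ whatever the outcome, and on success it leads to $X_j$.

3. At $X_j$, a successful action $\sigma$ leads to a known filter state. From there the process enters a tree $T_{j\sigma}$, with probability $\eta\delta$ if $\sigma=+$ and with probability $\eta(1-\delta)$ if $\sigma=-$.

4. In the tree $T_{j\sigma}$, the decision maker selects one of $2^h$ exits through $h$ binary choices with deterministic transitions. For each gate $g'$ of type $j$, exactly one exit is $F_{g'\sigma}$. Every other exit is a known state that earns $-c$ and leads to $\bot$.

5. At $F_{g\sigma}$, action $-$ is a *return*. On success it earns $-1$ and leads to a known state $D_{g\sigma}$.

6. The state $D_{g+}$ leads to the successor of $g$ with probability $\eta(1-\lambda)$. The state $D_{g-}$ leads to $\bot$.

This is a coin MDP with rewards in $[-1,1]$, and its transitions do not depend on the rewards of the gate MDP. The intended passage through a gate is

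$$g\ \to\ F_{g\sigma}\ \xrightarrow{\text{call}}\ X_j\ \xrightarrow{\ \sigma\ }\ \text{filter}\ \to\ T_{j\sigma}\ \to\ F_{g\sigma}\ \xrightarrow{\text{return}}\ D_{g\sigma}.\tag{10}$$

We call a policy *honest* if, with probability one, it chooses the actions in (10) at every gate until it is absorbed. An honest policy only makes genuine choices at the known states of the gate MDP, and its histories at those states correspond one-to-one to the histories of the gate MDP. We thus identify honest policies with policies for the gate MDP.

Let $\nu$ be the prior under which the $\xi_j$ are independent and equal to $\delta$ with probability $\kappa\eta$. Let $\nu'$ extend $\nu$ by independent, uniformly distributed parameters $\zeta_{g\sigma}$.

**Proposition 5.1** *The coin MDP has the following properties.*

*(a) For every $(\xi,\zeta)$, an honest policy has the same value as it has in the gate MDP under $\xi$.*

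*(b) Every $\nu'$-optimal policy is honest.*

**Proof** For (a), let the process enter a gate $g$ of type $j$ at time $0$. The call takes place at time $1$ and the return at time $h+4$. Their success probabilities multiply to $\zeta_{g\sigma}(1-\zeta_{g\sigma})=\kappa$ for both values of $\zeta_{g\sigma}$. Hence $D_{g+}$ and $D_{g-}$ are reached with the probabilities

$$(1-\delta)\,\kappa\,\xi_j\,\eta\delta=\eta\kappa^2\xi_j\qquad\text{and}\qquad\delta\,\kappa\,(1-\xi_j)\,\eta(1-\delta)=\eta\kappa^2(1-\xi_j),$$

respectively. Their sum is $\eta\kappa^2$. The payment at $g$ therefore cancels the expected discounted costs of the call and the return, whatever the parameters. The successor of $g$ is reached at time $h+6$ with the discounted probability

$$\lambda^{h+6}\cdot\eta\kappa^2\xi_j\cdot\eta(1-\lambda)=\mu\xi_j .$$

This is precisely the effect of the original gate. The known states also retain their rewards and their discounted transition probabilities, which proves (a).

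For (b), consider a history in which all actions so far were honest and the process is inside the passage (10). We show that every deviation is strictly inferior under $\nu'$. By *cost* we mean the negative of the expected discounted reward from the current time onwards.

*Posterior probabilities.* The likelihood of a history is a product of factors that each involve at most one parameter, so the parameters remain independent. All previous visits to $X_j$ were successes of action $+$, because a passage with $\sigma=-$ ends in $\bot$. The posterior probability of $\xi_j=\delta$ on arrival at $X_j$ is therefore at most $\kappa\eta$.

A coin $F$ that has seen equally many successful calls and returns has a uniform posterior, and a return at it succeeds with probability $1/2$. We call such a coin *idle*. All coins $F$ are idle, except for $F_{g\sigma}$ between the call and the return of the current passage. During that time, $\zeta_{g\sigma}=1-\delta$ has posterior probability $1-\delta$, and a return succeeds with probability $2\kappa$.

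*Cost bounds.* All rewards lie in $[-1,1]$. By rule 6, the expected discounted reward that follows the arrival at a state $D$ is at most $\eta$ in absolute value. A successful return, together with everything after it, thus costs between $1-\eta$ and $1+\eta$ under any policy. Until a return succeeds, no reward is positive. Whatever the decision maker does later, we conclude that

- a call costs at least $c$;
- a return at an idle coin costs at least $(1-\eta)/2\ge c+\eta$;
- the honest return costs at most $2\kappa(1+\eta)\le c-\eta$.

*The four decisions.* We go through (10) backwards. At the second visit to $F_{g\sigma}$, the honest return is strictly cheaper than a call.

In the tree, all exits are reached after the same number of steps. The honest exit costs at most $c-\eta$. Every other exit is an idle coin or a known state with reward $-c$, and so it costs at least $c$.

At $X_j$, action $+$ succeeds with a probability $p\in[1-\delta-\kappa\eta,\ 1-\delta]$. The two actions lead into their trees with the probabilities $p\,\eta\delta$ and $(1-p)\,\eta(1-\delta)$. Both numbers lie between $\eta\kappa(1-\eta)$ and $\eta\kappa(1+\eta)$. The honest action, followed by honest play, costs at most

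$$\lambda^{h+2}\eta\kappa(1+\eta)(c-\eta).$$

The tree of the other action does not have the exit $F_{g\sigma}$, so that action costs at least $\lambda^{h+2}\eta\kappa(1-\eta)c$. This is strictly more, because

$$(1-\eta)c-(1+\eta)(c-\eta)=\eta(1-2c+\eta)>0 .$$

Finally, at the first visit to $F_{g\sigma}$, the call followed by honest play costs at most $c+\eta\kappa(1+\eta)(c-\eta)<c+\eta$. The coin is idle at this point, so a return costs at least $c+\eta$.

A $\nu'$-optimal policy therefore never makes a first deviation. ∎

### 5.2 Undecidability for Coin MDPs

We can now combine the two constructions.

**Proof of Theorem 2.3** Take either of the register machines from the proof of Theorem 4.4, and let $C\ge1$ be its constant from Proposition 4.3. For a given $L$, set $h:=\lceil\log_2(CL^2)\rceil$ and define $\mu$ through (9). Then $\mu^{-1}$ grows polynomially in $L$, whereas $\rho^{L-1}$ decays exponentially. We can thus fix an $L$ that satisfies (8).

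Apply Proposition 4.3 with $\Xi=\{\delta,1-\delta\}^4$ and the prior $\nu$ from Section 5.1. Let $z$ be the common value of (2) and (3) for the resulting gate MDP, and convert this MDP into a coin MDP as in Section 5.1. Proposition 5.1 (a) shows that the coin MDP satisfies $z^*\ge z$. Parts (a) and (b) together show that $z^{\nu'}=z$. By (3),

$$z^*=z^{\nu'}=z .\tag{11}$$

For the first machine, $z>0$ holds if and only if $m\in H_1$, and $z\ge0$ holds if and only if $m\notin H_0$. Only the rewards depend on $m$. Together with the upper bounds from Section 2.2, this proves (a).

For the second machine, $z$ is attained in the gate MDP, so $z^*$ is attained by an honest policy. By (11), every optimal policy of the coin MDP is $\nu'$-optimal. It is hence honest and defines a $\nu$-optimal policy for the gate MDP. The translation of histories is computable, so a computable optimal policy would yield a computable $\nu$-optimal policy. The last paragraph of the proof of Theorem 4.4 applies to any $\Xi$ and $\nu$ allowed by Proposition 4.3, and it shows that no such policy exists. This proves (b). ∎

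**Remark 5.2 (Bayesian MDPs)** *By (11) and the argument that follows it, Theorem 2.3 also holds for the Bayesian problem (3) with independent two-point priors. Likewise, Theorem 4.4 holds for a uniform prior over four kernels.*

### 5.3 Connected Marginals

The uncertainty sets in [17] are defined through quadratic inequalities with a strictly feasible point. Our result extends to this format. It suffices to give each marginal an arbitrarily shallow dent.

**Corollary 5.3** *Fix rational numbers $\lambda\in(0,1)$, $\delta\in(0,1/2)$ and $\epsilon\in(0,\delta]$. Consider robust MDPs in which the transition probabilities of each uncertain state $s$ are affine in its own parameters $(\xi_s,\omega_s)$, which range over*

$$\delta\le\xi_s\le1-\delta,\qquad \epsilon(\xi_s-\delta)(1-\delta-\xi_s)\le\omega_s\le\delta .\tag{12}$$

*For these MDPs, both $z^*>0$ and $z^*\ge0$ are undecidable, and it is possible that no optimal policy is computable.*

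**Proof** Take a coin MDP from Section 5.2, whose rewards lie in $[-1,1]$, and set $U:=1/(1-\lambda)$. At each coin $s$, move the probability mass $\omega_s$ from failure to a new absorbing state $\top$. Entering $\top$ earns the reward of failure plus the bonus

$$B':=\frac{2U}{\epsilon(1/2-\delta)},$$

and nothing is earned afterwards.

Let $P$ be a kernel allowed by (12). Let $\bar P$ be the kernel with $\omega_s=0$ and with each $\xi_s$ replaced by a nearest point $\bar\xi_s\in\{\delta,1-\delta\}$. This is a kernel of the coin MDP, and it satisfies (12). For any policy $\pi$, a telescoping sum gives

$$J(\pi,P)-J(\pi,\bar P)=\mathbb E^{P,\pi}\sum_{t\ge0}\lambda^t\sum_{s'}(P-\bar P)(s'|s_t,a_t)\,W_t(s').$$

Here, $W_t(s')$ is the expected discounted reward from time $t$ onwards if the next state is $s'$ and the process subsequently follows $\pi$ and $\bar P$. No bonus is earned under $\bar P$. Hence $|W_t|\le U$ for success and failure, and $W_t(\top)=W_t(\bot)+B'$.

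The inner sum vanishes at known states. At a coin $s$, it is at least $B'\omega_s-2U|\xi_s-\bar\xi_s|$. This is non-negative, because (12) implies $\omega_s\ge\epsilon(1/2-\delta)|\xi_s-\bar\xi_s|$. Every policy therefore has the same worst-case value as in the coin MDP, and Theorem 2.3 applies. ∎

For $\epsilon=0$, the set (12) is a rectangle, and stationary policies are optimal by [17, Proposition 2.3].

## 6 Conclusion

For $(s,a)$-rectangular uncertainty sets, convexity is a matter of convenience. We showed that for $s$-rectangular sets it is essential. A single marginal that is a union of two convex sets can express every convex non-rectangular model. Independent two-point marginals, however close their points, can force an optimal policy to execute an arbitrary computation.

Our undecidability results concern exact optimality against a kernel that stays fixed over time. For finite uncertainty sets the optimal value can always be approximated, although Corollary 3.2 shows that this is PSPACE-hard. We do not know whether the threshold problem is decidable when the entire uncertainty set contains only two or three kernels.

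## References

[1] K. Chatterjee, M. Chmelík, D. Karkhanis, P. Novotný, and A. Royer. Multiple-environment Markov decision processes: Efficient analysis and applications. In *Proceedings of ICAPS*, 2020.

[2] K. Chatterjee, L. Doyen, J.-F. Raskin, and O. Sankur. The value problem for multiple-environment MDPs with parity objective. In *Proceedings of ICALP*, 2025.

[3] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2):369–400, 1997.

[4] J. Grand-Clément, N. Si, and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.

[5] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57(1):94–124, 1998.

[6] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

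[7] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147(1–2):5–34, 2003.

[8] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[9] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[10] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[11] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 1994.

[12] J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. In *Proceedings of FSTTCS*, 2014.

[13] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

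[14] L. N. Steimle, D. L. Kaufman, and B. T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 53(10):1124–1139, 2021.

[15] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[16] S. Wang, N. Si, J. Blanchet, and Z. Zhou. On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018, 2023.

[17] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. COMISEF Working Paper WPS-034, 2010. Journal version in *Mathematics of Operations Research*, 38(1):153–183, 2013. Numbered statements refer to the working paper.
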